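# THE DOUBLE-PROJECTION ALGORITHM FOR QUASIMONOTONE EQUILIBRIUM PROBLEMS AND CURVES OF CONSTANT WIDTH

Claude

*Autonomous unpublished manuscript*

**RESUMO**

Estudamos as sequências limitadas geradas pelo algoritmo de dupla projeção de Santos e Scheimberg quando a bifunção é apenas quase-monótona. No plano, os conjuntos de acumulação das sequências limitadas não convergentes são exatamente as curvas convexas de largura constante.

**PALAVRAS CHAVE.** Problema de Equilíbrio, Quase-monotonicidade, Largura Constante.

**ABSTRACT**

We study the bounded runs of the double-projection algorithm of Santos and Scheimberg when the bifunction is only quasimonotone. In every dimension, each cluster point is an endpoint of a diameter of the cluster set. In dimension at most three, a bounded run converges or clusters on a simple closed curve. In the plane, the curves that occur are exactly the convex curves of constant width, and each is produced by a Lipschitz variational inequality. For continuous bifunctions on the plane, the distance from a bounded run to some solution oscillates asymptotically by a factor of at most $(1+\sqrt3)/2$. The Reuleaux triangle shows that this factor is optimal.

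**KEYWORDS.** Equilibrium problem, Quasimonotone bifunction, Projection methods, Constant width.

## 1. Introduction

Let $g:\mathbb R^n\to\mathbb R$ be convex and put $C=\{x: g(x)\le0\}$. Let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ vanish on the diagonal and be convex in its second argument. The *equilibrium problem* of Blum and Oettli (1994) is

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0 \text{ for all } y\in C. \tag{1}$$

We write $S$ for its solution set. The bifunction is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$. It is *quasimonotone* if

$$f(x,y)>0\ \Longrightarrow\ f(y,x)\le0\qquad\forall\,x,y\in C; \tag{2}$$

see Bianchi and Schaible (1996).

In *A double-projection algorithm for equilibrium problems*, Santos and Scheimberg solve (1) by Algorithm DPA, which alternates the reflection procedure of Konnov (1998) with a subgradient step projected onto a half-space. For pseudomonotone $f$, they prove that the distance from the iterates to each solution converges. With further hypotheses, including one of paramonotonicity type, the iterates converge to a solution.

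They illustrate their hypotheses with $f(x,y)=|x|(y-x)$ on $[-1,1]$. This bifunction is quasimonotone, but it is not pseudomonotone, since $f(0,-1)=0$ and $f(-1,0)=1$. Their example therefore raises the question of how much of the analysis survives under (2) alone.

Earlier descriptions of the limiting behavior use more than (2). For monotone operators, the continuous dynamics is isometric on limit sets (Dafermos and Slemrod (1973); see also Holding and Lestas (2017)). Methods for quasimonotone problems usually assume a *dual solution*, that is, a point $x^*\in C$ with $f(\cdot,x^*)\le0$ on $C$; see Ye and He (2015), Liu and Yang (2020) and Deng et al (2020). Fejér-type arguments then place the cluster points on a sphere, as in Bauschke et al (2015). A quasimonotone problem, however, need not have a dual solution. For gradients of quasiconvex functions, bounded trajectories are self-contracted and have finite length (Manselli and Pucci (1991), Daniilidis et al (2015)), but this excludes rotation. We know of no earlier description of the cluster sets under (2) alone.

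Our objective is to give such a description, together with examples that show its limits. Let $\Omega$ be the cluster set of a bounded run of Algorithm DPA, under Slater's condition and (2). We prove the following.

* Every point of $\Omega$ is an endpoint of a diameter of $\Omega$ (Theorem 1).
* If $n\le3$, then $\Omega$ is a point or a simple closed curve (Theorem 2). This fails for $n=4$.
* If $n=2$, the curves that occur are exactly the convex curves of constant width. Those that occur at a positive distance from $S$ are exactly the ones of bounded curvature (Theorems 3 and 5).
* If $f$ is continuous, some solution $c$ satisfies $\limsup\|x^k-c\|\le\Lambda_n\liminf\|x^k-c\|$ with $\Lambda_n<1+\sqrt2$. The value $\Lambda_2=(1+\sqrt3)/2$ cannot be lowered (Theorem 4 and Corollary 2).

The first three statements assume no continuity in the first argument, no existence of solutions or dual solutions, and no paramonotonicity.

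Section 2 collects facts on bodies of constant width. Section 3 recalls the algorithm and analyzes its cluster sets. Section 4 contains the examples and lower bounds.

## 2. Preliminary results

A *body* is a compact convex set with nonempty interior. It has *constant width* $W$ if any two distinct parallel supporting hyperplanes are at distance $W$.

In the plane, $D$ is the closed unit disc, $J$ is the rotation by $\pi/2$, and $e_\theta=(\cos\theta,\sin\theta)$. A planar body is *rounded* if it equals $B+\delta D$ for some body $B$ and some $\delta>0$. This is what we mean by a boundary of bounded curvature.

The following facts are classical; see Martini et al (2019).

**Lemma 1**

*i) A compact set of diameter $W>0$ in $\mathbb R^n$ lies in a body of constant width $W$. It also lies in a ball of radius $j_nW$, where $j_n=\sqrt{n/(2n+2)}$ (Jung's theorem).*

*ii) A body $K$ of constant width $W$ is strictly convex and has diameter $W$.*

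*iii) Let $K$ be planar, of constant width $W$. Let $b(\theta)$ maximize $\langle e_\theta,\cdot\rangle$ on $K$, and put $h(\theta)=\langle e_\theta,b(\theta)\rangle$. Then $b$ is Lipschitz,*
$$b(\theta+\pi)=b(\theta)-We_\theta,\qquad h'(\theta)=\langle Je_\theta,b(\theta)\rangle .$$
*If $h+h''\ge\delta$ almost everywhere for some $\delta\in(0,W/2)$, then $K$ is rounded.*

**Lemma 2** *In the setting of Lemma 1(iii), let $x=b(\theta)+se_\theta$ and $y=b(\varphi)+te_\varphi$ with $s,t>0$. Then $\langle Je_\theta,y-x\rangle$ and $\langle Je_\varphi,y-x\rangle$ both have the sign of $\sin(\varphi-\theta)$.*

**Proof:** We have $\langle Je_\theta,y-x\rangle=q+t\sin(\varphi-\theta)$, where $q=\langle Je_\theta,b(\varphi)-b(\theta)\rangle$. The point $b(\varphi)-qJe_\theta$ lies on the chord $[b(\theta+\pi),b(\theta)]$, hence in $K$. If $q\ne0$, uniqueness of the maximizer $b(\varphi)$ gives
$$0<\langle e_\varphi,qJe_\theta\rangle=q\sin(\varphi-\theta).$$
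This proves the first assertion. The second follows by exchanging $x$ and $y$. □

**Lemma 3** (Fan (1972)) *Let $C'$ be nonempty, compact and convex. Let $\phi:C'\times C'\to\mathbb R$ be continuous, convex in its second argument and zero on the diagonal. Then some $y\in C'$ satisfies $\phi(y,\cdot)\ge0$ on $C'$.*

## 3. Cluster sets under quasimonotonicity

### 3.1. The algorithm

We assume throughout this section:

**(H1)** $g$ is negative at some point.

**(H2)** $f$ satisfies (2).

Parameters are *admissible* if

$$\rho_k>\rho>0,\quad\beta_k>0,\quad\lambda_k\in(0,1],\quad\sum_k\frac{\lambda_k\beta_k}{\rho_k}=\infty,\quad\sum_k\beta_k^2<\infty. \tag{3}$$

**Algorithm DPA** (Santos and Scheimberg)

**Step 0:** Fix admissible parameters and $x^0\in\mathbb R^n$.

**Step 1:** Start from $y=x^k$. While $g(y)>0$, replace $y$ by $y-2g(y)s/\|s\|^2$ with $s\in\partial g(y)$. Call the final point $z^k$.

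**Step 2:** Take any $v^k\in\partial g(z^k)$ and any subgradient $u^k$ of $f(z^k,\cdot)$ at $z^k$. Put $C_k=\{y:g(z^k)+\langle v^k,y-z^k\rangle\le0\}$, $\eta_k=\max\{\rho_k,\|u^k\|\}$ and
$$x^{k+1}=(1-\lambda_k)z^k+\lambda_kP_{C_k}\Big(z^k-\frac{\beta_k}{\eta_k}u^k\Big).$$

**Step 3:** Stop if $x^{k+1}=z^k$. Otherwise increase $k$ and return to Step 1.

Write $\alpha_k=\lambda_k\beta_k/\eta_k$. The next lemma combines Propositions 1 and 2 and Lemma 6 of Santos and Scheimberg with the inequality $\langle u^k,y-z^k\rangle\le f(z^k,y)$. It uses only (H1).

**Lemma 4** *Step 1 is finite, and the algorithm can stop only at a solution. Moreover $z^k\in C$, $\|x^{k+1}-z^k\|\le\beta_k$, and*
$$\|z^{k+1}-y\|^2\le\|z^k-y\|^2+2\alpha_kf(z^k,y)+\beta_k^2\qquad\forall\,y\in C. \tag{4}$$

Taking $y=z^k$ gives $\|z^{k+1}-z^k\|\le\beta_k\to0$. Our last standing assumption is:

**(H3)** The run is infinite and bounded.

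Boundedness is automatic when $C$ is bounded. The sequences $\{x^k\}$ and $\{z^k\}$ have the same cluster set $\Omega\subseteq C$. Put
$$W=\operatorname{diam}\Omega,\qquad r(y)=\max_{x\in\Omega}\|x-y\|.$$

For $y\in C$, let $R(y)$ be the set of limits of subsequences $\{z^{k_i}\}$ with $f(z^{k_i},y)>0$ for all $i$. It is a closed subset of $\Omega$. By (4), it records where the run can move away from $y$. From (2) and the continuity of $f(y,\cdot)$,

$$f(y,x)\le0\qquad\forall\,x\in R(y). \tag{5}$$

### 3.2. Limit pieces and traces

In this subsection $W>0$. Since $f(\cdot,y)$ may be discontinuous, we cannot pass to a differential equation. We work instead with limits of portions of the run. Let $z(t)$, $t\ge0$, be the piecewise linear path with $z(k)=z^k$.

**Definition 1** *A limit piece is a triple $(X,p,q)$ for which there are times $s_i\le t_i$, with $s_i\to\infty$, such that $z(s_i)\to p$, $z(t_i)\to q$ and $z([s_i,t_i])\to X$ in the Hausdorff metric.*

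*A trace is a path $\gamma:[a,b]\to\Omega$ that is a uniform limit of paths $z\circ\phi_i$, where each $\phi_i$ is continuous and nondecreasing and $\phi_i(a)\to\infty$.*

Every sequence of blocks $[s_i,t_i]$ with $s_i\to\infty$ has a subsequence defining a limit piece, and always $X\subseteq\Omega$. Each restriction of a trace to a compact interval defines a limit piece. By a diagonal argument, a limit of limit pieces is a limit piece.

We say that a function $\psi$ *climbs from $a$ to $b$* on $(X,p,q)$ if $\psi(p)=a$, $\psi(q)=b$ and $a\le\psi\le b$ on $X$.

**Lemma 5** *Let $\psi:C\to\mathbb R$ be continuous.*

*i) Let $U$ be open in $C$, and suppose that $\psi(z^{k+1})\le\psi(z^k)+\beta_k^2$ for all large $k$ with $z^k\in U$. Then $\psi(q)\le\psi(p)$ for each limit piece $(X,p,q)$ with $X\subseteq U$. In particular, $\psi$ is nonincreasing along traces in $U$.*

*ii) If $\min_\Omega\psi<a<b<\max_\Omega\psi$, then $\psi$ climbs from $a$ to $b$ on some limit piece.*

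*iii) Let $(X,p,q)$ be a limit piece. If $\min_X\psi<a<b<\psi(q)$, or if $\psi(p)<a<b<\max_X\psi$, then $\psi$ climbs from $a$ to $b$ on a limit piece contained in $X$.*

**Proof:** i) The steps tend to zero, so we may take the ends of the blocks to be integers. Late blocks lie in $U$. Sum the inequality over a block and use $\sum\beta_k^2<\infty$.

ii), iii) There are arbitrarily late times $s<t$ with $\psi(z(s))<a$ and $\psi(z(t))>b$. In (iii) they can be taken in one of the given blocks. Take the first time after $s$ at which $\psi=b$, and the last time before that at which $\psi=a$. A subsequence of the resulting blocks defines the required piece. □

**Lemma 6** *Let $(X,p,q)$ be a limit piece and $y\in C$. Suppose that either*

*(a) $\operatorname{dist}(y,X)<\|q-y\|$, or*

*(b) $p=q$ and $\|\cdot-y\|$ is not constant on $X$.*

*Then $R(y)$ contains a point of $X$ nearest to $y$. If $y=z^k$, then*
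$$\operatorname{dist}(z^{k+1},X)^2\le\operatorname{dist}(z^k,X)^2+\beta_k^2. \tag{6}$$

**Proof:** Put $d=\operatorname{dist}(y,X)$. In both cases Lemma 5(iii) gives, for small $\varepsilon>0$, a limit piece $X'\subseteq X$ on which $\|\cdot-y\|$ climbs from $d+\varepsilon$ to $d+2\varepsilon$.

If $X'$ missed $R(y)$, it would have a neighborhood $U$ such that $f(z^k,y)\le0$ for all large $k$ with $z^k\in U$. This contradicts (4) and Lemma 5(i). So $X'$ meets $R(y)$. Letting $\varepsilon\to0$ gives a nearest point $x\in X\cap R(y)$.

If $y=z^k$, then $f(z^k,x)\le0$ by (5), and (4) applied at $x$ gives (6). □

The next result says that the run makes no small loops in the limit.

**Proposition 1** *If $(X,p,p)$ is a limit piece and $X\ne\{p\}$, then $X=\Omega$.*

**Proof:** Put $\delta=\frac12\operatorname{diam}X>0$. If $\operatorname{dist}(z^k,X)<\delta$, the distance from $z^k$ is not constant on $X$, so (6) holds. Since $X\subseteq\Omega$, we can choose $k$ so that
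$$\varepsilon:=\operatorname{dist}(z^k,X)^2+\sum_{j\ge k}\beta_j^2$$
is as small as we wish. When $\varepsilon<\delta^2$, induction with (6) gives $\operatorname{dist}(z^l,X)^2\le\varepsilon$ for all $l\ge k$. Hence $\Omega\subseteq X$. □

The reparametrization in the next proof is a standard compactness device for curves; compare Aizenman and Burchard (1999).

**Proposition 2** *Let $(X,p,q)$ be a limit piece with $X\ne\Omega$. After reparametrization, a subsequence of its blocks converges uniformly to a trace from $p$ to $q$ with image $X$.*

**Proof:** We may assume $s_i<t_i$. Fix $m\ge1$. Starting at $s_i$, cut the $i$-th block each time the distance from the previous cut point first reaches $2^{-m}$.

The number of parts is bounded by some $N_m$ independent of $i$. Otherwise, by boundedness, two cut points would be at distance tending to zero along a subsequence. The path between them would give a limit piece with equal ends, of diameter at least $2^{-m}$, contained in $X$. This contradicts Proposition 1.

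Spread a mass $2^{-m}/N_m$ uniformly over the time interval of each part, and sum over $m$. The resulting measure on $[s_i,t_i]$ has positive density and total mass at most one. Parametrize the block over $[0,1]$ by normalized mass. An interval of length less than $2^{-m}/N_m$ then meets at most two parts of level $m$, so its image has diameter at most $4\cdot2^{-m}$. The Arzelà–Ascoli theorem completes the proof. □

For $p\in\Omega$, let $L(p)$ be the affine hull of $\{z^k:f(z^k,p)>0\}$. These subspaces give a substitute for differentiability.

**Lemma 7** *Let $p\in\Omega$. Then $p\in L(p)$. There are an affine basis $p_0,\dots,p_d$ of $L(p)$ and a set $U\ni p$, open in $C$, such that:*

*i) $L(p')\supseteq L(p)$ for all $p'\in\Omega\cap U$;*

*ii) each function $\|\cdot-p_i\|^2$ is nonincreasing along traces in $U$.*

**Proof:** For small $\varepsilon$, the function $\|\cdot-p\|$ climbs from $\varepsilon$ to $2\varepsilon$ on some limit piece. By Lemma 6 this piece meets $R(p)$. Hence $p\in R(p)\subseteq L(p)$.

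Choose the basis among the iterates with $f(z^k,p)>0$, and put
$$U=\{y\in C: f(p_i,y)>0\text{ for all }i\}.$$
Then (i) holds by definition. If $z^k\in U$, then $f(z^k,p_i)\le0$ by (2). So (ii) follows from (4) and Lemma 5(i). □

### 3.3. The shape of the cluster set

**Theorem 1** *Assume (H1)–(H3). Then $r(y)=W$ for every $y\in\Omega$. Consequently, if $W>0$, then $\Omega$ lies on the boundary of every body of constant width $W$ that contains it.*

**Proof:** We have $\max_\Omega r=W$. Suppose that $\min_\Omega r<a<b<W$. By Lemma 5(ii), $r$ climbs from $a$ to $b$ on some limit piece. This piece omits the minimizers of $r$ on $\Omega$. Proposition 2 therefore gives a trace $\gamma:[0,1]\to\Omega$ with $r(\gamma(0))=a$ and $r(\gamma(1))=b$.

For $\ell\in(a,b)$, let $s(\ell)$ be the last time at which $r\circ\gamma=\ell$, and put $w(\ell)=\gamma(s(\ell))$. The function $s$ is increasing. It is right-continuous because $\min_{[t,1]}r\circ\gamma>\ell$ for every $t>s(\ell)$.

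We first find a point at which $w$ is differentiable. Choose $\ell_0$ maximizing $\dim L(w(\ell))$, put $L=L(w(\ell_0))$, and apply Lemma 7 at $w(\ell_0)$. For some $\ell_1>\ell_0$, the trace stays in $U$ on $[s(\ell_0),s(\ell_1)]$. By maximality of the dimension,
$$w(\ell)\in L(w(\ell))=L\qquad\text{for }\ell\in[\ell_0,\ell_1].$$
On this interval the functions $\|w(\ell)-p_i\|^2$ are monotone. The differences $\|\cdot-p_i\|^2-\|\cdot-p_0\|^2$, $i\ge1$, are affine coordinates on $L$. So $w$ is differentiable at some $\ell\in(\ell_0,\ell_1)$. Put $y=w(\ell)$ and $v=w'(\ell)$.

Let $x\in\Omega$ satisfy $\|x-y\|=r(y)=\ell$. The function $t\mapsto t^2-\|w(t)-x\|^2$ is nonnegative and vanishes at $t=\ell$. Its derivative vanishes there, so $\langle v,y-x\rangle=\ell$. By compactness there is $\varepsilon\in(0,\ell/2)$ such that

$$\langle v,y-x\rangle\ge\ell/2\qquad\text{whenever }x\in\Omega,\ \|x-y\|\ge\ell-2\varepsilon. \tag{7}$$

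Take a limit piece $(X,p,q)$ on which $\|\cdot-y\|$ climbs from $\ell-2\varepsilon$ to $\ell-\varepsilon$. Condition (a) of Lemma 6 holds throughout a neighborhood of $y$. By (6) and Lemma 5(i), $\operatorname{dist}(\cdot,X)$ is nonincreasing along traces in that neighborhood. Since $s$ is right-continuous,
$$\operatorname{dist}(w(t),X)\le\operatorname{dist}(y,X)\qquad\text{for }t>\ell\text{ close to }\ell.$$
On the other hand, (7) gives, uniformly for $x\in X$ as $t\downarrow\ell$,
$$\|w(t)-x\|^2\ge\|y-x\|^2+(t-\ell)(\ell-o(1)).$$
These inequalities are incompatible, so $r=W$ on $\Omega$.

The last assertion holds because an endpoint of a diameter of a body is a boundary point. □

In dimension three, Theorem 1 confines $\Omega$ to a topological sphere, where the Poincaré–Bendixson argument is available. Hirsch (1982) used a different reduction to a surface for cooperative systems.

**Theorem 2** *Assume (H1)–(H3) and $n\le3$. If the run does not converge, then $\Omega$ is a simple closed curve, and some trace runs once around it, possibly with pauses.*

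**Proof:** Regard $\Omega$ as a subset of $\mathbb R^3$. By Lemma 1 and Theorem 1, it lies on the boundary of a body $K\subset\mathbb R^3$.

*A recurrent path.* From each integer time $i$, cut the path $z$ each time the distance from the previous cut point first reaches $W/4$. This never ends, since $r\ge W/2$ everywhere. Each part has diameter at most $W/2$. Proposition 2 and a diagonal argument give a path $\gamma:[0,\infty)\to\Omega$ whose restrictions to compact intervals are traces, with
$$\|\gamma(m+1)-\gamma(m)\|=W/4,\qquad m=0,1,2,\dots$$
Choose integers $m_i<m_i'$ tending to infinity with $\|\gamma(m_i)-\gamma(m_i')\|\to0$. By Proposition 1, a subsequence of the sets $\gamma([m_i,m_i'])$ converges to $\Omega$. Thus every tail of $\gamma$ is dense in $\Omega$.

*A transversal.* By Lemma 7(i), the set where $\dim L$ is maximal is open in $\Omega$. So it contains a point $p=\gamma(t_0)$ with $t_0\ge1$. With the notation of Lemma 7, $\Omega\cap U\subseteq L(p)$. There is $\mu>0$ such that
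$$\sum_i|\langle w,p_i-p\rangle|\ge2\mu\|w\|\qquad\text{for all }w\text{ parallel to }L(p).$$
Let $N$ be an open ball about $p$ with $N\cap C\subseteq U$, of radius $\varepsilon<\min\{W/8,\ \mu/(d+1)\}$.

Suppose that a trace in $N$ goes from $y$ to $y'$. Lemma 7(ii) gives $\langle y'-y,y+y'-2p_i\rangle\le0$, and hence $\langle y'-y,p_i-p\rangle\ge-\varepsilon\|y'-y\|$ for each $i$. With $\nu=\sum_i(p_i-p)$, it follows that

$$\langle\nu,y'-y\rangle\ge2\big(\mu-(d+1)\varepsilon\big)\|y'-y\|, \tag{8}$$

where the constant is positive.

The path $\gamma$ leaves $N$ both before and after any time $t\ge1$. By (8), the plane $\Pi$ through $p$ orthogonal to $\nu$ has points of $\Omega$ strictly on both sides. So $\Pi\cap\partial K$ is a closed convex curve. Let $V$ be a short open arc of this curve that contains $p$ and has closure in $N$. Inequality (8) has three consequences.

* Whenever $\gamma$ meets $V$ after time $t_0$, it crosses from the negative to the positive side of $\Pi$. The same holds at $t_0$.
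* It leaves $N$ between distinct crossings, so there are finitely many crossings in bounded time.
* If $\gamma(t_i)\to p$ with $t_i\to\infty$, then the same visits to $N$ contain crossings that tend to $p$.

*A closed trace.* Suppose that $\gamma$ is injective apart from pauses. Let $q_1,q_2$ be consecutive crossings. The path between them and the subarc $[q_1,q_2]$ of $V$ form a Jordan curve on $\partial K$. One component of its complement contains the positive side of $(q_1,q_2)$ and the part of $V$ beyond $q_2$. The other contains the negative side and the part of $V$ beyond $q_1$.

After $q_2$, the path enters the first component. It cannot leave, since it cannot meet itself or reach $(q_1,q_2)$ from the positive side. Hence the crossings move strictly monotonically along $V$. This is impossible, because $p$ is a crossing and also a limit of later crossings.

So some restriction of $\gamma$ is closed and nonconstant. By Proposition 1, every such restriction has image $\Omega$. Within one of them, compactness gives a shortest interval $[a,b]$ with $\gamma(a)=\gamma(b)$ and $\gamma([a,b])=\Omega$. If $[s,t]$ is a proper subinterval and $\gamma(s)=\gamma(t)$, then $\gamma$ is constant on $[s,t]$. Thus $\gamma|_{[a,b]}$ runs once around a simple closed curve. □

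**Theorem 3** *Assume (H1)–(H3) and $n=2$, and suppose that the run does not converge. Then:*

*i) $\Omega$ is the boundary of a body $K$ of constant width;*

*ii) if $\liminf_k\operatorname{dist}(x^k,S)>0$, then $K$ is rounded.*

**Proof:** i) By Theorems 1 and 2, $\Omega$ is a simple closed curve contained in the boundary of a planar body $K$ of constant width $W$. So it is the whole boundary. In particular $K\subseteq C$.

ii) After a reflection, we may assume that the trace of Theorem 2 runs counterclockwise. Every sufficiently short counterclockwise arc starting at a given point is then a limit piece. We use the following consequence.

(∗) *If $y\in C$ and the final point of a counterclockwise arc of $\partial K$ is not a point of the arc nearest to $y$, then $R(y)$ contains a point of the arc nearest to $y$.*

To see this, apply Lemma 6 to a short arc starting at the last nearest point.

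Fix $\delta\in(0,W/2)$ smaller than the distance between $\Omega$ and $S$. By Lemma 1(iii), it suffices to exclude an angle $\theta_0$ at which $h''$ exists and $h+h''<\delta$. Given such an angle, put
$$b_0=b(\theta_0),\qquad b_1=b(\theta_0+\pi),\qquad y=b_0-\delta e_{\theta_0}.$$
The point $y$ lies in the open chord $(b_0,b_1)$, hence in the interior of $K$, and $y\notin S$.

The function $h_y(\theta)=h(\theta)-\langle y,e_\theta\rangle$ satisfies $h_y(\theta_0)=\delta$, $h_y'(\theta_0)=0$ and $h_y''(\theta_0)<0$. So it has a strict local maximum at $\theta_0$. Since $h_y(\theta)+h_y(\theta+\pi)=W$, it has a strict local minimum, equal to $W-\delta$, at $\theta_0+\pi$.

Let $a(\theta)$ be the boundary point on the ray $y+\mathbb R_+e_\theta$. For $\theta\ne\theta_0$ near $\theta_0$,
$$\|a(\theta)-y\|\le h_y(\theta)<\delta=\|b_0-y\|<\|b_1-y\|.$$
We apply (∗) three times.

* The arc from $b_0$ to $b_1$ gives a point of $R(y)$ strictly on one side of the chord.
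* The arcs from $a(\theta)$ to $b_0$, with $\theta\uparrow\theta_0$, give points of $R(y)$ strictly on the other side. They tend to $b_0$, so $b_0\in R(y)$.
* For $\theta\downarrow\theta_0+\pi$ we have $\|b(\theta)-y\|\ge h_y(\theta)>\|b_1-y\|$. The arcs from $b_1$ to $b(\theta)$ therefore give $b_1\in R(y)$.

Hence $y$ is interior to the convex hull of $R(y)$. By (5), the convex function $f(y,\cdot)$ is nonpositive near $y$. It vanishes at $y$, so it vanishes near $y$, and is therefore nonnegative everywhere. This gives $y\in S$, a contradiction. □

### 3.4. The distance to a solution

For pseudomonotone $f$, Proposition 4 of Santos and Scheimberg shows that $\|x^k-c\|$ converges for every $c\in S$. The next theorem gives what remains of this under (2). The point $c$ in it is the asymptotic center of Edelstein (1972).

**Theorem 4** *Assume (H1)–(H3), and let $f$ be continuous. Let $c$ be the center of the smallest ball containing $\Omega$. Then $c\in S$ and*
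$$\limsup_k\|x^k-c\|\le\Lambda_n\liminf_k\|x^k-c\|,\qquad\Lambda_n=\frac{j_n}{1-j_n}. \tag{9}$$
*Here $\Lambda_2=(1+\sqrt3)/2$, and $\Lambda_n<1+\sqrt2$ for all $n$.*

**Proof:** Suppose first that $\Omega=\{c\}$. The bound $\|u^k\|\le\max_{\|e\|\le1}f(z^k,z^k+e)$ shows that $\eta_k/\rho_k$ is bounded, so $\sum\alpha_k=\infty$. If $f(c,y)<0$ for some $y\in C$, then (4) would force $\|z^k-y\|^2\to-\infty$. Hence $c\in S$, and (9) is trivial.

Now let $W>0$. We claim that for every $y\in C$ there is $x\in\Omega$ with $\|x-y\|=r(y)$ and $f(y,x)\le0$. If $\|\cdot-y\|$ is not constant on $\Omega$, it climbs from $r(y)-2\varepsilon$ to $r(y)-\varepsilon$ on some limit piece. The claim then follows from Lemma 6 and (5) as $\varepsilon\to0$. The remaining points $y$ lie in an affine subspace that misses $\Omega$. They are therefore limits of points of $C$ of the first kind, and the claim follows for them by continuity.

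The point $c$ minimizes $r$ and lies in the convex hull of $\Omega$. Let $C'=\{x\in C:\|x-c\|\le W\}$, which contains $\Omega$. Lemma 3 gives $y\in C'$ with
$$f(y,x)+\langle y-c,x-y\rangle\ge0\qquad\forall\,x\in C'.$$
For the point $x$ of the claim, $\langle y-c,x-y\rangle\ge0$. Thus
$$r(c)^2\ge\|x-c\|^2\ge r(y)^2+\|y-c\|^2\ge r(c)^2+\|y-c\|^2.$$
So $y=c$ and $f(c,\cdot)\ge0$ on $C'$. By convexity, $c\in S$.

By Theorem 1, each point of $\Omega$ is at distance $W$ from another one. Its distance from $c$ is therefore at least $W-r(c)$. Since $r(c)\le j_nW$, we obtain (9). □

## 4. Examples and lower bounds

All problems constructed in Theorem 5 and the two examples below are variational inequalities, with $f(x,y)=\langle F(x),y-x\rangle$. The admissible parameters are arbitrary and fixed in advance.

Let $G=\max_C\|F\|$ and suppose that $G\le\rho$. As long as $x^k$ and the trial point $x^k-(\beta_k/\rho_k)F(x^k)$ lie in $C$, the algorithm reduces to

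$$x^{k+1}=x^k-\alpha_kF(x^k),\qquad\alpha_k=\lambda_k\beta_k/\rho_k. \tag{10}$$

The trial step and the actual step have length at most $\sigma_k:=G\beta_k/\rho$. Each operator below contains a factor $\kappa>0$, which lets us make $G$ and $\sum\sigma_k^2$ small.

**Theorem 5** *Let $B$ be a planar body of constant width and let $\delta\ge0$. Put $d(x)=\operatorname{dist}(x,B)$, $\chi(x)=\max\{d(x)-\delta,0\}$, $g(x)=d(x)-\delta-3$, and*
$$F(x)=\kappa\,\big(J+\chi(x)I\big)\big(x-P_B(x)\big). \tag{11}$$

*i) $F$ is Lipschitz on $C$, conditions (H1) and (H2) hold, and $S=B$.*

*ii) Let $\kappa$ be so small that $G\le\rho$ and $\sum\sigma_k^2\le1/4$. Then every run with $\delta<d(x^0)\le\delta+1$ is infinite and satisfies*
$$\operatorname{dist}(x^k,S)>\delta\quad\text{for all }k,\qquad\Omega=\partial(B+\delta D).$$

**Proof:** i) The Lipschitz property and (H1) are clear. The zeros of $F$ are the points of $B$. At $x\in\partial C$, the normal cone of $C$ is the ray spanned by $x-P_B(x)$, and $F(x)$ is not parallel to it. Hence $S=B$.

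Suppose that $f(x,y)>0$ and $f(y,x)>0$. Then $x,y\notin B$. Using the support points of $B$, write $x=b(\theta)+se_\theta$ and $y=b(\varphi)+te_\varphi$. By symmetry we may assume $s\ge t>0$, so $\chi(x)\ge\chi(y)\ge0$. With $w=y-x$, put
$$p=\langle Je_\theta,w\rangle,\quad m=\langle e_\theta,w\rangle,\quad p'=\langle Je_\varphi,w\rangle,\quad m'=\langle e_\varphi,w\rangle.$$
Our supposition reads $p+\chi(x)m>0>p'+\chi(y)m'$. Since $m\le t-s\le0$, we get $p>0$ and $p+\chi(y)m>0$. By Lemma 2, $\sin(\varphi-\theta)>0$ and $p'>0$. Therefore
$$0>p\big(p'+\chi(y)m'\big)-p'\big(p+\chi(y)m\big)=\chi(y)\|w\|^2\sin(\varphi-\theta)\ge0.$$
This contradiction proves (H2).

ii) Put $d_k=d(x^k)$. Suppose that $d_k>\delta$ and that (10) applies at step $k$. Comparing $x^{k+1}$ with $P_B(x^k)$ gives

$$d_{k+1}^2\le d_k^2-2\kappa\alpha_k(d_k-\delta)d_k^2+\sigma_k^2. \tag{12}$$

The gradient inequality for the convex function $d$ gives

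$$d_{k+1}-\delta\ge(1-\kappa\alpha_kd_k)(d_k-\delta),\qquad\kappa\alpha_kd_k\le\sigma_k\le\tfrac12. \tag{13}$$

By induction, $\delta<d_k\le\delta+3/2$ for all $k$, every trial point lies in $C$, and (10) always applies. The run is infinite because $F(x^k)\ne0$.

By (12), the sequence $\{d_k\}$ converges and $\sum\alpha_k(d_k-\delta)d_k^2<\infty$. Since $\sum\alpha_k=\infty$, its limit is $\delta$. Hence $\Omega\subseteq\partial(B+\delta D)$. By (13), the convergence $d_k\to\delta$ also forces $\sum\alpha_kd_k=\infty$.

Place the origin so that $\varepsilon D\subseteq B$ for some $\varepsilon>0$. Then $\langle x^k-P_B(x^k),x^k\rangle\ge\varepsilon d_k$. If $x^k\to\bar x$, then, since $\chi(x^k)\to0$,
$$\langle F(x^k),J\bar x\rangle\ge\kappa d_k(\varepsilon-o(1)).$$
By (10) this gives $\langle x^k,J\bar x\rangle\to-\infty$, which is impossible. So the run does not converge. By Theorem 2, $\Omega$ is a simple closed curve, and hence it is all of $\partial(B+\delta D)$. □

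Theorem 3, together with the cases $\delta=0$ and $\delta>0$ of Theorem 5, settles the planar case.

**Corollary 1** *Fix admissible parameters, and let $\Gamma\subset\mathbb R^2$ have more than one point.*

*i) $\Gamma$ is the cluster set of a bounded run on some problem satisfying (H1) and (H2) if and only if it is the boundary of a body of constant width.*

*ii) The problem and the run can be chosen with $\liminf_k\operatorname{dist}(x^k,S)>0$ if and only if this body is rounded.*

*In both cases the problem can be taken to be a Lipschitz variational inequality on a compact set, and the behavior occurs for an open set of starting points.*

**Corollary 2** *Fix admissible parameters and $\Lambda<(1+\sqrt3)/2$. There are a planar Lipschitz variational inequality and a run satisfying (H1)–(H3) such that*
$$\limsup_k\|x^k-c\|>\Lambda\liminf_k\|x^k-c\|\qquad\text{for every }c\in S.$$

**Proof:** In Theorem 5, take $\delta>0$ and let $B$ be the Reuleaux triangle of width one. Let $c\in S=B$. Some vertex $v$ satisfies $\|v-c\|\ge1/\sqrt3$. Put $e=(v-c)/\|v-c\|$.

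The point $v+\delta e$ belongs to $B+\delta D$, so the upper limit is at least $1/\sqrt3+\delta$. Since $B$ has width one, the ray from $c$ in the direction $-e$ meets $\partial(B+\delta D)$ within distance $1-1/\sqrt3+\delta$. The ratio of the upper to the lower limit is therefore at least
$$\frac{1/\sqrt3+\delta}{1-1/\sqrt3+\delta},$$
which tends to $(1+\sqrt3)/2$ as $\delta\to0$. □

**Remark 1** The operators (11) do not satisfy the paramonotonicity-type condition (A6) of Santos and Scheimberg. However, the runs of Theorem 5 are also runs for $\max\{f,0\}$. This bifunction is continuous and quasimonotone, and it satisfies (A6) for the degenerate reason that every feasible point is a solution. So their convergence theorem, as stated, becomes false if "pseudomonotone" is replaced by "quasimonotone".

If a dual solution exists, (4) places $\Omega$ on a sphere, so in the plane only circles remain. In dimension three, a dual solution does not even make the cycle planar. The next example uses a curve of generalized constant width in the sense of Robertson (1964).

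**Example 1** Let $E$ be the curve traced by the unit vector $e(t)$ in the direction of $(\cos t,\sin t,\varepsilon\cos3t)$, with $\varepsilon>0$. It is not planar, and $e(t+\pi)=-e(t)$. Let $N$ be the open $\frac12$-neighborhood of the horizontal unit circle.

For small $\varepsilon$, the function $t\mapsto\langle e(t),x\rangle$ is $C^2$-close to a sinusoid of amplitude greater than $\frac12$, uniformly in $x\in N$. Modulo $2\pi$, its only critical points are then a nondegenerate maximum $\tau(x)$ and the minimum $\tau(x)+\pi$. So $\tau$ is smooth, and $\langle e'(t),x\rangle$ has the sign of $\sin(\tau(x)-t)$.

Let $\zeta\ge0$ be smooth, supported in $N$, and equal to one near $E$. Put
$$F(x)=-\kappa\,\zeta(x)\,e'(\tau(x)),\qquad g(x)=\|x\|^2-4,$$
with $F=0$ outside $N$. Then $\langle F(x),x\rangle=0$, so the origin is a dual solution. For $x,y\in N$, the inequality $f(x,y)>0$ requires $\sin(\tau(y)-\tau(x))<0$. Hence (H2) holds.

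The point of $E$ nearest to $x\in N$ is $e(\tau(x))$, and $F(x)$ is orthogonal to $x-e(\tau(x))$. So each step (10) increases $\operatorname{dist}(\cdot,E)^2$ by at most $\sigma_k^2$. A run that starts on $E$ therefore stays within $O(\kappa)$ of it.

Since $\tau(e(t))=t$, for small $\kappa$ each step advances $\tau$ by between $\kappa\alpha_k/2$ and $2\kappa\alpha_k$. The run thus goes around infinitely often, and $\Omega$ is within Hausdorff distance $O(\kappa)$ of $E$. For small $\kappa$, it is a nonplanar closed curve that contains no solution.

The familiar rotation example shows that Theorem 2 stops at dimension three.

**Example 2** On $\mathbb R^4=\mathbb C^2$, take the monotone operator $F(x)=\kappa(i\omega_1x_1,i\omega_2x_2)$ with $\omega_1=1$ and $\omega_2=\sqrt2$. Let $g(x)=\|x\|^2-9$ and $x^0=(1,1)$. For small $\kappa$, iteration (10) applies throughout and gives $x_j^{k+1}=(1-i\kappa\omega_j\alpha_k)x_j^k$. Since $\sum\alpha_k^2<\infty$, each sequence
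$$x_j^k\exp\Big(i\kappa\omega_j\sum_{l<k}\alpha_l\Big)$$
has a nonzero limit. As $\alpha_k\to0$ and $\sum\alpha_k=\infty$, Kronecker's theorem shows that $\Omega$ is a two-dimensional torus.

## 5. Conclusion

When pseudomonotonicity is weakened to quasimonotonicity, the distance from a bounded run of Algorithm DPA may fail to converge for every solution. What survives in all dimensions is that each cluster point is an endpoint of a diameter of the cluster set. In the plane this leads to a complete list of the possible cycles and, for continuous bifunctions, to the optimal oscillation factor $(1+\sqrt3)/2$. We have not determined which closed curves occur in $\mathbb R^3$, which topological types occur for $n\ge4$, or whether $\Lambda_n$ is optimal for $n\ge3$.

## References

**Aizenman, M., Burchard, A.** (1999), Hölder regularity and dimension bounds for random curves, *Duke Mathematical Journal*, 99, 419-453.

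**Bauschke, H.H., Dao, M.N., Moursi, W.M.** (2015), On Fejér monotone sequences and nonexpansive mappings, arXiv:1507.05585.

**Bianchi, M., Schaible, S.** (1996), Generalized monotone bifunctions and equilibrium problems, *Journal of Optimization Theory and Applications*, 90, 31-43.

**Blum, E., Oettli, W.** (1994), From optimization and variational inequalities to equilibrium problems, *Math. Student*, 63, 123-145.

**Dafermos, C.M., Slemrod, M.** (1973), Asymptotic behavior of nonlinear contraction semigroups, *Journal of Functional Analysis*, 13, 97-106.

**Daniilidis, A., David, G., Durand-Cartagena, E., Lemenant, A.** (2015), Rectifiability of self-contracted curves in the Euclidean space and applications, *Journal of Geometric Analysis*, 25, 1211-1239.

**Deng, L., Hu, R., Fang, Y.** (2020), A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces, arXiv:2006.04022.

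**Edelstein, M.** (1972), The construction of an asymptotic center with a fixed-point property, *Bulletin of the American Mathematical Society*, 78, 206-208.

**Fan, K.** (1972), A minimax inequality and applications, in *Inequalities III*, Academic Press, 103-113.

**Hirsch, M.W.** (1982), Systems of differential equations which are competitive or cooperative. I: Limit sets, *SIAM Journal on Mathematical Analysis*, 13, 167-179.

**Holding, T., Lestas, I.** (2017), Stability and instability in saddle point dynamics Part II: The subgradient method, arXiv:1707.07351.

**Konnov, I.V.** (1998), A combined relaxation method for variational inequalities with nonlinear constraints, *Mathematical Programming*, 80, 239-252.

**Liu, H., Yang, J.** (2020), Weak convergence of iterative methods for solving quasimonotone variational inequalities, *Computational Optimization and Applications*, 77, 491-508.

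**Manselli, P., Pucci, C.** (1991), Maximum length of steepest descent curves for quasi-convex functions, *Geometriae Dedicata*, 38, 211-227.

**Martini, H., Montejano, L., Oliveros, D.** (2019), *Bodies of Constant Width*, Birkhäuser, Cham.

**Robertson, S.A.** (1964), Generalised constant width for manifolds, *Michigan Mathematical Journal*, 11, 97-105.

**Santos, P.S.M., Scheimberg, S.**, A double-projection algorithm for equilibrium problems.

**Ye, M., He, Y.** (2015), A double projection method for solving variational inequalities without monotonicity, *Computational Optimization and Applications*, 60, 141-150.
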